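# Trading Reflection Degree for Depth in Coherent Projector-Overlap QFNNs: Quasi-Polynomial Cost, a Square-Root Threshold, and Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coherent quantum feedforward neural networks (QFNNs) of Sum-Shik (2026), one Chebyshev unit of degree $2^k$ can be replaced by $k$ layers of degree two with polynomial overhead. We show that this exchange fails for an addressed bank of units, and we determine its price. Cost means the preparation–unpreparation count $\prod_\ell(2d_\ell+1)$, where $d_\ell$ is the degree of layer $\ell$. The output is the expectation of an observable of norm at most one. Width, depth, and reference projectors are unrestricted.

Encode $x\in\{0,1\}^n$ as $n^{-1/2}\sum_i|i\rangle|x_i\rangle$, with $n$ a large power of two, and consider realizing binary labellings with margin $1/4$. One layer of degree $4n$ realizes every labelling at cost $8n+1$. For fixed $0<\varepsilon\le1/2$, almost every labelling costs $n^{\Theta(\log n)}$ when degrees are limited to $n^{1/2-\varepsilon}$. Every labelling has polynomial cost when the limit is $n^{1/2+\varepsilon}$. If current-state reflections have unit cost, the worst-case number of reflection pairs is $\Theta(\log^2n)$.

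The lower bound holds for any $2^n$ pure states in dimension at most $\exp(n^{\varepsilon/20})$. As a consequence, degree-one networks of depth $L$ on $L$ input qubits shatter $2^{2^{\Theta(\sqrt L)}}$ states with margin $1/4$ when width is unlimited. The lower bounds do not cover nonlinear post-processing of repeated runs.

**Keywords:** Quantum neural networks, Chebyshev polynomials, nested amplitude amplification, depth–degree tradeoffs, lower bounds

## 1 Introduction

A standard argument for depth in classical networks is that composition builds rapidly oscillating functions from simple activations (Telgarsky, 2016). The projector-overlap QFNN has an exact version of this mechanism. A unit with $d$ reflection pairs has response $T_d(2p-1)$, and routing one unit into the next multiplies their degrees (Sum-Shik, 2026, Theorem 10.2). Degree $D=2^k$ is therefore available from $2k$ reflection pairs, or from $D^{\log_25}$ data-oracle calls after unrolling. This raises a question: is high reflection degree ever needed?

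The routed construction concerns one scalar. A full layer runs many units in superposition, and later operations can interfere their addresses. We show that such a layer can be superpolynomially cheaper than every low-degree network for the same task.

The reason is that, on a large set of inputs, the overlap angles of a layer fluctuate by little more than $n^{-1/2}$. A layer of degree well below $\sqrt n$ acts almost linearly on that set. Its nonlinear part matters only after polynomial amplification, and each such amplification multiplies the effective polynomial degree of the state by only a constant. A generic labelling requires $\Omega(\log n)$ of these rounds.

The argument has four parts.

1. We construct networks that realize every labelling of the index encoding, in three ranges of reflection degree.
2. We introduce a norm that measures effective degree, and bound its growth across a layer whose overlaps fluctuate little.
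3. We find a large semialgebraic set of inputs on which the fluctuations are small, and deduce a lower bound independent of width.
4. We combine these bounds to locate the degree threshold and to determine the unit-cost complexity and the capacity.

## 2 Relation to prior work

### 2.1 Nested reflections

Reflections about the current state underlie nested fixed-point search (Grover, 2005; Yoder et al., 2014) and the quantum recursions of Son et al. (2024). For one marked subspace, the Chebyshev composition law lets nested short sequences reproduce a long one.

The closest work is Sum-Shik (2026), from which we take the architecture and both cost measures. Its Proposition 11.2 proves a degree barrier for one-layer banks with affine readout. Its Section 11 leaves open multi-branch resource bounds and comparisons that allow joint measurements of the hidden state. Our barrier holds at every depth and for every bounded observable on that state.

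### 2.2 Degree counting and depth separations

The polynomial method (Beals et al., 2001) gives cost $\Omega(n)$ in our problem, hence depth $\Omega(\log n)$ at bounded degree. We know of no stronger earlier bound. Degree counting alone cannot improve it, since every function of $n$ bits has degree at most $n$. Layerwise degree counting for classical analytic networks similarly gives depth $\Omega(\log n/\log\log n)$ (Paul et al., 2026).

Recent depth separations for ReLU networks (Safran, 2026) and operator-valued Kolmogorov–Arnold networks (Nguyen et al., 2026) bound what shallow networks can do. Here the competitor may be arbitrarily deep.

### 2.3 Sources of the techniques

The constructions use Fourier decoding (Bernstein and Vazirani, 1997; Jordan, 2005) and linear combinations of unitaries (Childs and Wiebe, 2012). Lemma 4.4 is an elementary relative of the low-weight interpolation of de Wolf (2008).

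The localization lemma uses entropy as a potential, an idea familiar from correlation rounding (Barak et al., 2011) and online learning of states (Aaronson et al., 2018). The last step of the lower bound is standard counting (Cover, 1965; Sauer, 1972).

## 3 The coherent network and its cost

All spaces are finite-dimensional, and logarithms are natural unless indicated. Write $R_\Phi=\mathbb I-2|\Phi\rangle\langle\Phi|$ and $R_Q=\mathbb I-2Q$.

### 3.1 Layers

The initial state is an encoded unit vector $\phi_x\in\mathbb C^N$. A layer has probability weights $w_j>0$, orthogonal projectors $Q_j$, and integers $k_j\ge0$. It maps the retained state $\Phi$ to

$$
\Phi'=\frac1{\sqrt2}\sum_j\sqrt{w_j}\,|j\rangle\Big(|+\rangle\Phi+|-\rangle(R_\Phi R_{Q_j})^{k_j}\Phi\Big).\tag{1}
$$

This is Eq. (86) of Sum-Shik (2026). The *degree* of the layer is $\max_jk_j$. Following Proposition 11.3 of that paper, a network with layer degrees $d_1,\dots,d_L$ has *cost*

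$$
q=\prod_{\ell=1}^L(2d_\ell+1).
$$

Its *pair count* is $\sum_\ell d_\ell$. This is the relevant measure when current-state reflections have unit cost.

We allow input-independent isometries between layers. They add no power: one degree-zero layer supplies all ancillas, and unitaries can be absorbed into the later projectors and the readout.

Define a polynomial $\beta_k$ of degree exactly $k$ by

$$
\beta_k(\sin^2\theta)=\frac{\cos((2k+1)\theta)}{\cos\theta}.
$$

It satisfies $|\beta_k|\le2k+1$ on $[0,1]$.

**Lemma 3.1 (Branch polynomial)** *If $p=\langle\Phi|Q|\Phi\rangle$, then*

$$
(R_\Phi R_Q)^k\Phi=B(p)\Phi,\qquad B(p)=\beta_k(1-p)Q+(-1)^k\beta_k(p)(\mathbb I-Q).
$$

*The overlap of this vector with $\Phi$ is $T_k(2p-1)$.*

*Proof.* The cases $p\in\{0,1\}$ are immediate. Otherwise put $p=\sin^2\theta$. The operator $-R_\Phi R_Q$ rotates the plane of $(\mathbb I-Q)\Phi$ and $Q\Phi$ by $2\theta$ (Brassard et al., 2002). After $k$ steps the coordinates are $\cos((2k+1)\theta)$ and $\sin((2k+1)\theta)$, which gives both claims. □

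### 3.2 Readout and margin

A *score* is a function $f(x)=\langle\Phi_L(x)|O|\Phi_L(x)\rangle$, where $\Phi_L$ is the final state and $O$ is Hermitian with $\|O\|\le1$. It *realizes* a labelling $F:X\to\{\pm1\}$ with margin $\mu$ if $F(x)f(x)\ge\mu$ for all $x$.

This includes the original affine readout. Taking the last weights proportional to $|a_j|$ writes a head $b+\sum_ja_jT_{k_j}(2p_j-1)$ as $|b|+\|a\|_1$ times a score. Conversely, after appending a qubit in $|0\rangle$, the projector defined by

$$
2Q-\mathbb I=\begin{pmatrix}O&\sqrt{\mathbb I-O^2}\\ \sqrt{\mathbb I-O^2}&-O\end{pmatrix}\tag{2}
$$

has $2p-1=\langle O\rangle$. Every score is thus the response of one additional degree-one unit.

**Remark 3.2 (Comparator class)** Our lower bounds concern the scores and costs just defined. They do not apply to general quantum circuits or to nonlinear processing of many runs. For example, $O(n\log n)$ measurements of the encoding below reveal $x$ with high probability.

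## 4 Universal networks for the index encoding

In this section $n$ is a sufficiently large power of two, and the input is the *index encoding*

$$
\phi_x=n^{-1/2}\sum_{i=1}^n|i\rangle|x_i\rangle,\qquad x\in\{0,1\}^n.
$$

The constructions use higher-rank projectors and address registers of $O(n)$ qubits. Put $O_F=\sum_yF(y)|y\rangle\langle y|$.

### 4.1 One layer of linear degree

**Proposition 4.1 (One-layer decoding)** *One layer of degree $4n$ realizes every labelling with margin $1/4$.*

*Proof.* Use uniform addresses $(\sigma,\tau)\in\{0,1\}^n\times\{\pm1\}^n$. Obtain the reference by applying Eq. (2) to the diagonal operator with entry $\frac\pi4\tau_i\sigma_iy$ at $|i\rangle|y\rangle$. Then

$$
z=2p-1=\frac{\pi u}{4n},\qquad u=\sum_i\tau_i\sigma_ix_i\equiv\sigma\cdot x\pmod 2.
$$

Since $|z|\le\pi/4$,

$$
T_{4n}(z)=\cos(4n\arcsin z)=\cos\big(\pi u+O(|u|^3/n^2)\big).
$$

By Lemma 3.1, the branch output has squared distance $O(u^6/n^4)$ from $(-1)^{\sigma\cdot x}\Phi$. The average of $u^6$ is at most $15n^3$, so the mean squared error is $O(1/n)$.

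Apply Hadamard gates to $\sigma$. The $|-\rangle$ component is now within $O(n^{-1/2})$ of $2^{-1/2}|x\rangle$ tensored with a unit vector. The observable $|-\rangle\langle-|\otimes O_F$ gives the score $F(x)/2+O(n^{-1/2})$. □

### 4.2 Amplification and merging

**Definition 4.2 (Carried state)** A network *carries* unit vectors $v(x)$ with amplitude $a>0$ if a fixed contraction $E$ satisfies $E\Phi(x)=a\,v(x)\otimes\gamma(x)$ for all $x$, with each $\gamma(x)$ a unit vector.

**Lemma 4.3 (Degree-one amplification)** *Amplitude $a<1/2$ can be raised to exactly $1/2$ with $O(\log(1/a))$ layers of degree one.*

*Proof.* Apply the isometry $\Phi\mapsto E\Phi\oplus\sqrt{\mathbb I-E^\dagger E}\,\Phi$. Use one branch whose reference projects onto the first summand, so that $p=a^2$. By Lemma 3.1, this summand becomes

$$
2^{-1/2}\big(|+\rangle+(4a^2-3)|-\rangle\big)\otimes E\Phi.
$$

The amplitude grows by a factor of at least $\sqrt{5/2}$. Repeat until it is at least $1/2$, and rescale $E$. □

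**Lemma 4.4 (Bounded parity interpolation)** *Let $1\le g\le m\le n$ be integers and $p_0=1/(8m)$. There is a real polynomial $P$ of degree $O(g^4\sqrt m)$ with $|P|\le16n$ on $[0,1]$ and $P(hp_0)=(-1)^h$ for $h=0,\dots,g$. For $g=1$, degree one suffices.*

*Proof.* For $g=1$, take $P(p)=1-16mp$. In general, let $k=\lfloor(4gp_0)^{-1/2}\rfloor\ge1$ and put $t(p)=T_k(1-2p)=\cos2k\theta$, where $p=\sin^2\theta$. For $0<p\le gp_0$ we have $2k\theta\le\pi/2$, so

$$
-t'(p)=\frac{2k\sin2k\theta}{\sin2\theta}\ge k^2.
$$

The nodes $t_h=t(hp_0)$ are therefore separated by at least $k^2p_0\ge1/(16g)$. Their Lagrange polynomials satisfy $|\ell_h(t)|\le\exp(16g^2|t-t_h|)$. On $[-1,1]$, the polynomial

$$
\widetilde\ell_h(t)=\ell_h(t)\big(1-(t-t_h)^2/4\big)^{256g^4}
$$

has modulus at most $e^{2u-u^2}\le e$, where $u=8g^2|t-t_h|$. Take $P(p)=\sum_h(-1)^h\widetilde\ell_h(t(p))$. □

For $b\mid n$, split $x$ into $m=n/b$ consecutive blocks $x^{(i)}$ of length $b$, and put

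$$
v_b(x)=m^{-1/2}\sum_{i=1}^m|i\rangle|x^{(i)}\rangle.
$$

Thus $v_1=\phi_x$ and $v_n=|x\rangle$.

**Lemma 4.5 (Merging blocks)** *Suppose a network carries $v_b$ with amplitude $1/2$, and let $g\mid m$. With one further layer it carries $v_{gb}\otimes v_b$ with amplitude at least $n^{-O(1)}$. This layer has degree $O(g^4\sqrt m)$, and degree one if $g=1$.*

*Proof.* Apply the isometry

$$
\Phi\mapsto 2^{-1/2}E\Phi\ \oplus\ 2^{-1/2}E\Phi\ \oplus\ \sqrt{\mathbb I-E^\dagger E}\,\Phi.
$$

Partition the blocks into consecutive groups $G$ of size $g$. For $\sigma=(\sigma_i)_{i\in G}\in\{0,1\}^{gb}$, let $Q_{G,\sigma}$ select, within the first summand, the vectors $|i\rangle|y\rangle$ with $i\in G$ and $\sigma_i\cdot y$ odd. Its overlap is $hp_0$ for an integer $0\le h\le g$ with $(-1)^h=(-1)^{\sigma\cdot x_G}$.

Expand the polynomial of Lemma 4.4 as $P=\sum_{k=0}^dc_k(-1)^k\beta_k$. Parseval's identity for $P(\sin^2\theta)\cos\theta$ gives $\|c\|_2\le16n$.

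Use uniform addresses $(G,\sigma,k)$, with reference $Q_{G,\sigma}$ and degree $k$. To the output apply $\langle-|$, the functional $\sum_kc_k\langle k|/(16n)$, and the projection onto the second summand. That summand lies in the kernel of every reference, so Lemma 3.1 gives

$$
\frac1{64n\sqrt{d+1}}\left[\sqrt{\frac g{m2^{gb}}}\sum_{G,\sigma}(-1)^{\sigma\cdot x_G}|G\rangle|\sigma\rangle\right]\otimes v_b\otimes\gamma.
$$

Hadamard gates on $\sigma$ turn the bracket into $v_{gb}$. □

**Theorem 4.6 (Universality at restricted degree)** *Every labelling of the index encoding is realized with margin $1/4$ by*

1. *a degree-one network of depth $O(\log^2n)$;*
2. *for fixed $0<\varepsilon\le1/2$ and large $n$, a network with degrees at most $n^{1/2+\varepsilon}$ and cost $n^{O(1/\varepsilon)}$.*

*Proof.* It suffices to carry $|x\rangle$ with amplitude $1/2$, since the observable $E^\dagger(O_F\otimes\mathbb I)E$ then gives the score $F/4$. The input carries $v_1$ with amplitude $1/2$.

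For the first claim, use Lemma 4.5 with $g=1$. Consider the contraction that sends $|2i-1\rangle|y\rangle|2i\rangle|y'\rangle$ to $|i\rangle|yy'\rangle$ and annihilates the other basis vectors. It maps $v_b\otimes v_b$ to $(2m)^{-1/2}v_{2b}$. Lemma 4.3 restores the amplitude in $O(\log n)$ layers. Repeat $\log_2n$ times.

For the second claim, let $g$ be the largest power of two not exceeding $\min\{m,n^{\varepsilon/5}\}$. Merge, absorb the factor $v_b$ into $\gamma$, and amplify. The degrees are $O(n^{1/2+4\varepsilon/5})$. There are $O(1/\varepsilon)$ stages, and each multiplies the cost by $n^{O(1)}$. □

## 5 A norm for effective degree

Throughout Sections 5–7, fix $0<\varepsilon\le1/2$ and set

$$
\kappa=\varepsilon/20,\qquad A=\lceil n^\kappa\rceil,\qquad K=A^3,\qquad\eta=n^{-(1-\varepsilon)/2}.
$$

The integer $n$ is sufficiently large in terms of $\varepsilon$ alone. The domain $X$ has $2^n$ elements, encoded by arbitrary unit vectors in dimension $N\le\exp(n^\kappa)$.

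A *polynomial* on $X$ is a possibly vector-valued polynomial in the real and imaginary coordinates of $\phi_x$. The number of monomials of degree at most $k$ is at most

$$
(2N+1)^k\le e^{2Ak}.\tag{3}
$$

### 5.1 Products and interpolation

For $s>0$ and a function $f$ from $Y\subseteq X$ to a normed space, define

$$
\|f\|_s=\min\sum_{k=0}^Ke^{sk}\|f_k\|_\infty.
$$

The minimum is over decompositions $f=\sum_kf_k$ on $Y$ in which $f_k$ is a polynomial of degree at most $k$ for $k<K$, and $f_K$ is arbitrary. Suprema are taken over $Y$.

This is a norm, it is nondecreasing in $s$, and restriction to a subset does not increase it. Also $\|f\|_\infty\le\|f\|_s\le e^{sK}\|f\|_\infty$. When $\|f\|_s$ is moderate, $1/s$ serves as an effective degree of $f$.

**Lemma 5.1 (Products and interpolation)**

1. *If $*$ is real-bilinear and $\|u*v\|\le\|u\|\|v\|$, then $\|f*g\|_s\le\|f\|_s\|g\|_s$.*
2. *If $\|f\|_\infty\le a$ and $\|f\|_s\le b$, where $0<a\le b$, then $\|f\|_{ts}\le3a^{1-t}b^t$ for $0<t\le1$.*

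*Proof.* For the first claim, assign $f_k*g_l$ to index $\min\{k+l,K\}$.

For the second, take an optimal decomposition, define $h$ by $e^{sh}=b/a$, and put $g=\sum_{k>h}f_k$. Then $\|g\|_\infty\le a$ and $\|g\|_{ts}\le be^{-(1-t)sh}=a^{1-t}b^t$. The function $f-g$ has supremum at most $2a$ and is admissible at index $\min\{\lfloor h\rfloor,K\}$. It contributes at most $2ae^{tsh}=2a^{1-t}b^t$. □

### 5.2 A layer with small fluctuations

For $c\in[0,1]$ and $u>0$, put

$$
r_u(c)=u\big(2\sqrt{c(1-c)}+u\big).
$$

The identity $\sin^2\theta'-\sin^2\theta=\sin(\theta'-\theta)\sin(\theta'+\theta)$ shows that

$$
|\theta'-\theta|\le u\quad\Longrightarrow\quad|\sin^2\theta'-\sin^2\theta|\le r_u(\sin^2\theta).\tag{4}
$$

The product rule alone would bound $\|\Phi'\|_s$ by a multiple of $\|\Phi\|_s^{2d+1}$. Small fluctuations make the bound linear.

**Lemma 5.2 (Linear growth of the norm)** *Consider a layer of degree $d\ge1$ with overlaps $p_j(x)$, and put $M=2d+1$. Let $c_j\in[0,1]$ be constants and $0<s\le1$. Suppose that*

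$$
\zeta_j(x)=\frac{p_j(x)-c_j}{r_{1/d}(c_j)}\tag{5}
$$

*satisfies $\|\zeta\|_s\le1/6$ as a function with values in $L^{2K}(w)$. Then $\|\Phi'\|_s\le M^6\|\Phi\|_s$.*

*Proof.* Each branch polynomial $B_j$ has degree at most $d$ and norm at most $M$ on $[0,1]$. Bernstein's ellipse bound gives

$$
\|B_j(z)\|\le Me^{dy}\quad\text{when }\cosh y=|z|+|1-z|,\ y\ge0.
$$

This follows from the maximum principle for $\xi^{-d}B_j((2+\xi+\xi^{-1})/4)$ on $|\xi|\ge1$.

Write $c=c_j$, $\omega=2\sqrt{c(1-c)}$, and $z=c+h$ with $|h|\le r_{1/d}(c)$. There are two cases.

- If $\omega<1/d$, then $|h|\le2/d^2$ and $\cosh y\le1+2|h|$.
- If $\omega\ge1/d$, then $|h|\le2\omega/d$. The inequality $|c+h|\le c+\operatorname{Re}h+|h|^2/(2c)$ and its analogue for $1-c-h$ give $\cosh y\le1+2|h|^2/\omega^2$.

In both cases $y\le4/d$. Cauchy's estimate therefore yields

$$
B_j(p_j)=\sum_{i\ge0}B_{ji}\zeta_j^i,\qquad\|B_{ji}\|\le e^4M,
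$$

with constant operators $B_{ji}$. Moreover,

$$
\Big\|B_j(p_j)-\sum_{i<K}B_{ji}\zeta_j^i\Big\|\le3e^4M|2\zeta_j|^K.\tag{6}
$$

For $|\zeta_j|\le1/2$, this follows by summing the tail. Otherwise use $\|B_j(p_j)\|\le M$ and $|\zeta_j|^i\le2^{-i}|2\zeta_j|^K$ for $i<K$.

Give operator tuples the norm $(\sum_jw_j\|B_j\|^2)^{1/2}$. By Hölder's inequality and Lemma 5.1, the $L^2(w)$-valued function $\zeta^i$ has $s$-norm at most $6^{-i}$ for $i<K$. The remainder in Eq. (6) has supremum at most $3e^4M3^{-K}$ in the tuple norm, hence $s$-norm at most $3e^4M$. Thus

$$
\|(B_j(p_j))_j\|_s\le(6/5+3)e^4M\le230M.
$$

Equation (1) and the product rule give $\|\Phi'\|_s\le2^{-1/2}(1+230M)\|\Phi\|_s$. This is at most $M^6\|\Phi\|_s$ because $M\ge3$. □

## 6 Entropy localization of the overlaps

The next lemma finds one set of inputs on which each two-outcome measurement concentrates. Its size does not depend on how many measurements are considered, which removes width from the lower bound.

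**Lemma 6.1 (Simultaneous concentration)** *Let $\rho_x$, $x\in Y$, be density operators in dimension $D$, and let $\lambda>0$. There is a nonempty $Z\subseteq Y$ with $|Z|\ge D^{-1/\lambda}|Y|$ such that, for every $0\preceq E\preceq\mathbb I$,*

$$
\Pr_{x\in Z}\big[|\operatorname{Tr}E\rho_x-c|>r_\eta(c)\big]\le6e^{-\eta^2/\lambda},\qquad c=\mathbb E_{x\in Z}\operatorname{Tr}E\rho_x.
$$

*Proof.* Write $\rho_Z$ for the mean state on $Z$ and $S$ for von Neumann entropy. Choose a nonempty $Z$ minimizing $S(\rho_Z)-\lambda\log|Z|$. Comparison with $Y$ gives the size bound.

Let $Z_1\subseteq Z$ be the set where $\operatorname{Tr}E\rho_x>c+r_\eta(c)$, and suppose it is nonempty. Its complement $Z_0$ is also nonempty, since $c$ is the mean. Put $\pi_i=|Z_i|/|Z|$. Minimality gives $S(\rho_Z)-S(\rho_{Z_i})\le\lambda\log(1/\pi_i)$. In terms of relative entropy,

$$
\pi_1S(\rho_{Z_1}\|\rho_Z)\le\sum_i\pi_iS(\rho_{Z_i}\|\rho_Z)=S(\rho_Z)-\sum_i\pi_iS(\rho_{Z_i})\le\lambda\pi_1\log\frac e{\pi_1}.
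$$

Write $c=\sin^2\theta$ and $\operatorname{Tr}E\rho_{Z_1}=\sin^2\theta_1$, with angles in $[0,\pi/2]$. Equation (4) implies $\theta_1-\theta>\eta$. Data processing for the measurement $\{E,\mathbb I-E\}$, followed by Jensen's inequality, gives

$$
S(\rho_{Z_1}\|\rho_Z)\ge-2\log\cos(\theta_1-\theta)\ge\eta^2.
$$

Hence $\pi_1\le e^{1-\eta^2/\lambda}$. Apply the same argument to $\mathbb I-E$ for the other tail. □

The set $Z$ may have no short description, so we replace it by one that does. A *cut* of $Y$ is a set

$$
Y'=\{x\in Y:G(x)\ge0\}\quad\text{with}\quad|Y'|\ge\exp(-n^{1-\varepsilon/2})|Y|,
$$

where $G$ is a real polynomial of degree at most $4K^2$.

**Lemma 6.2 (Polynomial localization)** *Let $v$ be a Hilbert-space-valued polynomial of degree at most $K$, with $\|v\|\le1$ on $Y$. Let $0\preceq E_i\preceq\mathbb I$ be finitely many operators with probability weights $\nu_i$. There are constants $c_i\in[0,1]$ such that the following inequality defines a cut of $Y$:*

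$$
\sum_i\nu_i\left(\frac{\langle v(x)|E_i|v(x)\rangle-c_i}{r_\eta(c_i)}\right)^{2K}\le4.\tag{7}
$$

*Proof.* By Eq. (3), the states $\rho_x=|v(x)\rangle\langle v(x)|\oplus(1-\|v(x)\|^2)$ are supported in a common space of dimension at most $e^{3AK}$. Apply Lemma 6.1 with $\lambda=\eta^2/(AK)$ to the compressions of $E_i\oplus0$, and let $c_i$ be their means on $Z$.

Each ratio in Eq. (7) has modulus at most $\eta^{-2}\le n$. Its modulus exceeds one with probability at most $6e^{-AK}$. The left side therefore has mean at most $1+6e^{-AK}n^{2K}\le2$ on $Z$. By Markov's inequality, Eq. (7) holds at no fewer than

$$
|Z|/2\ge\tfrac12\exp(-3A^8n^{1-\varepsilon})|Y|\ge\exp(-n^{1-\varepsilon/2})|Y|
$$

points. Its degree is at most $4K^2$. □

## 7 A width-independent cost barrier

### 7.1 Effective degree across one layer

**Proposition 7.1 (Slow growth of effective degree)** *There is a constant $C=C(\varepsilon)$ with the following property. Suppose the retained state satisfies $\|\Phi\|_s\le A$ on $Y$, where $1/A\le s\le1$. Apply a layer of degree $1\le d\le n^{1/2-\varepsilon}$. Then, on some cut of $Y$,*

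$$
\|\Phi'\|_{s'}\le A,\qquad s'=s\,(2d+1)^{-C/\log n}.
$$

*Proof.* Write an optimal decomposition as $\Phi=\sum_{k=0}^Ka_ku_k$, with $a_k\ge0$, $\|u_k\|_\infty\le1$, and $\sum_ka_ke^{sk}\le A$. In particular,

$$
a_K\le Ae^{-sK}\le Ae^{-A^2}.\tag{8}
$$

We first find a cut, constants $c_j$, and a number $t<1$ for which the function in Eq. (5) satisfies $\|\zeta\|_{ts}\le1/6$.

*Case 1: $d\le A$.* Apply Lemma 6.2 to $v=K^{-1/2}\sum_{k<K}|k\rangle u_k$ and the operators

$$
E^\pm_{jkl}=\tfrac12\mathbb I\pm\tfrac14\big(|k\rangle\langle l|+|l\rangle\langle k|\big)\otimes Q_j,\qquad k,l<K,
$$

with weights $w_j/(2K^2)$. On the resulting cut, fix $k$, $l$, and the sign. The vector of expectations, indexed by $j$, lies within $2\eta(8K^2)^{1/(2K)}\le4\eta$ of a constant vector in $L^{2K}(w)$.

Put $h_{kl}=(\operatorname{Re}\langle u_k|Q_j|u_l\rangle)_j$. For $k,l<K$, this is $K$ times the difference of the expectations for the two signs. Fix $x_0$ in the cut. Throughout the cut,

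$$
\|h_{kl}(x)-h_{kl}(x_0)\|_{L^{2K}(w)}\le16K\eta\qquad(k,l<K).
$$

Take $c_j=p_j(x_0)$, so that

$$
p(x)-c=\sum_{k,l\le K}a_ka_l\big(h_{kl}(x)-h_{kl}(x_0)\big).
$$

Each term with $k,l<K$ is a polynomial of degree at most $k+l$. Together these terms have $s$-norm at most $16K\eta A^2$. The remaining terms have total supremum at most $4Aa_K\le4A^2e^{-sK}$.

Set $t=1-1/A$, so that $(1-t)sK\ge A$. Since $1/r_{1/d}(c_j)\le d^2\le A^2$,

$$
\|\zeta\|_{ts}\le16A^7\eta+4A^4e^{-A}\le1/6.
$$

The last inequality holds because $A^7\eta=O(n^{17\varepsilon/20-1/2})$ tends to zero.

*Case 2: $d>A$.* Apply Lemma 6.2 to $v=(\Phi-a_Ku_K)/(1+a_K)$ and the projectors $Q_j$, with weights $w_j$. We have $\|v-\Phi\|\le2a_K$, so Eq. (8) gives

$$
|\langle v|Q_j|v\rangle-p_j|\le4a_K\le\eta^2.
$$

On the cut, the vector $((p_j-c_j)/r_\eta(c_j))_j$ therefore has $L^{2K}(w)$ norm at most three. Since $\eta d\le n^{-\varepsilon/2}$ and $r_\eta\le\eta d\,r_{1/d}$, we obtain $\|\zeta\|_\infty\le3n^{-\varepsilon/2}$.

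The product rule also gives $\|\zeta\|_s\le d^2(A^2+1)\le n$. Interpolation with $t=\varepsilon/4$ yields

$$
\|\zeta\|_{ts}\le9n^{-3\varepsilon/16}\le1/6.
$$

*Restoring the bound.* Put $M=2d+1$. In both cases $t\ge M^{-C_1/\log n}$ for some $C_1(\varepsilon)$. In Case 1 this uses $M\ge3$, and in Case 2 it uses $M\ge n^\kappa$.

Lemma 5.2 gives $\|\Phi'\|_{ts}\le M^6A$, while $\|\Phi'\|_\infty=1$. Interpolation with $t'=\log(A/3)/\log(M^6A)$ gives $\|\Phi'\|_{t'ts}\le A$. Finally,

$$
\frac1{t'}\le1+\frac{14\log M}{\kappa\log n}\le M^{14/(\kappa\log n)}.
$$

Take $C=C_1+14/\kappa$. □

### 7.2 Almost every labelling is hard

**Theorem 7.2 (Quasi-polynomial cost barrier)** *For every $0<\varepsilon\le1/2$ there is $c>0$ such that the following holds for large $n$. Encode a set $X$ of size $2^n$ by arbitrary pure states in dimension at most $\exp(n^{\varepsilon/20})$. For all but a fraction $2^{-2^{n/3}}$ of the labellings $F$, every network with degrees at most $n^{1/2-\varepsilon}$ that realizes $F$ with margin $\exp(-n^{\varepsilon/20})$ has cost*

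$$
q>n^{c\log n}.
$$

*Proof.* Take $c=\kappa/C$, and suppose such a network has $q\le n^{c\log n}$. It has at most $c\log^2n$ layers of positive degree. Its other operations are fixed isometries, which do not increase $\|\cdot\|_s$.

Initially $\|\phi\|_s\le e\le A$ with $s=1$. Apply Proposition 7.1 to each positive-degree layer in turn. Its hypothesis persists, because the parameter $s$ never falls below

$$
q^{-C/\log n}\ge n^{-\kappa}\ge1/A.
$$

The resulting set $Y$ has size at least

$$
2^n\exp(-cn^{1-\varepsilon/2}\log^2n)\ge2^{n/2+1}.
$$

As in Eq. (8), the final state is within $Ae^{-A^2}$ of a polynomial $P$ of degree below $K$ on $Y$. The score differs there from $\langle P|O|P\rangle$ by at most $3Ae^{-A^2}$, which is less than the margin. Thus $F$ is the sign of this polynomial on $Y$.

Keep the more common sign. We have found a set of at least $2^{n/2}$ points on which $F$ is constant, defined by at most $n$ polynomial inequalities of degree at most $4K^2$.

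By Eq. (3), the polynomials of that degree form a space of dimension $D\le e^{8A^7}=2^{o(n)}$. Their nonnegativity sets have VC dimension at most $D$, so Sauer's lemma bounds the number of such subsets of $X$ by $(2^n+1)^D$. There are consequently at most $(2^n+1)^{nD}=2^{2^{o(n)}}$ intersections of at most $n$ of them. This family depends on the encoding but not on the network.

A uniformly random labelling is constant on a fixed set of at least $2^{n/2}$ points with probability at most $2^{1-2^{n/2}}$. A union bound completes the proof. □

## 8 Degree, depth, and capacity

### 8.1 The square-root threshold

**Theorem 8.1 (Degree threshold)** *Fix $0<\varepsilon\le1/2$, and let $n$ be a large power of two. For a labelling $F$ of the index encoding, let $q_d(F)$ be the least cost of realizing it with margin $1/4$ and degrees at most $d$. Then*

$$
\max_Fq_d(F)\ \begin{cases}=n^{\Theta(\log n)},&1\le d\le n^{1/2-\varepsilon},\\ \le n^{O(1/\varepsilon)},&d\ge n^{1/2+\varepsilon},\\ \le8n+1,&d\ge4n.\end{cases}
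$$

*With no restriction on degree, the worst-case optimal pair count is $\Theta(\log^2n)$. Both lower bounds hold for almost every labelling.*

*Proof.* The cost bounds combine Proposition 4.1 with Theorems 4.6 and 7.2. Theorem 4.6 also gives the upper bound on the pair count.

For the lower bound, we may assume $\sum_\ell d_\ell\le n^{1/4}$. Theorem 7.2 then applies with $\varepsilon=1/4$ and gives $2\sum_\ell d_\ell\ge\log q>c\log^2n$. □

A single unit of degree $D=4n$ can be replaced by $O(\log D)$ unit-cost reflection pairs. The bank of Proposition 4.1 has the same degree, but reproducing its classifications requires $\Theta(\log^2D)$ pairs.

**Remark 8.2 (An explicit hard task)** The hard labellings come from counting, but the same bounds hold for decoding $x$ in one run. Allow the final measurement to abstain, and require the probability of returning $x$ to exceed that of returning a wrong string by at least $1/4$. All constructions in Section 4 achieve this. Conversely, a decoder with effects $M_y$ realizes every $F$ with margin $1/4$ through $O=\sum_yF(y)M_y$.

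### 8.2 Approximation and shattering

**Corollary 8.3 (Cost of universal approximation)** *Fix $0<\varepsilon\le1/2$. For large $n$ there is a function on the pure states of $\mathbb C^n$, $1$-Lipschitz in trace distance, with the following property. If $\Lambda f$ approximates it uniformly within $1/8$, where $0<\Lambda\le\frac18\exp(n^{\varepsilon/20})$ and $f$ is the score of a network with degrees at most $n^{1/2-\varepsilon}$, then that network has cost $n^{\Omega(\log n)}$.*

*Proof.* A trace-distance ball of radius $1/2$ has Haar measure $4^{-(n-1)}$. A maximal packing therefore contains $2^n$ states at mutual distance at least $1/2$. Choose a labelling $F$ of these states that is hard in the sense of Theorem 7.2. The function $F/4$ is $1$-Lipschitz and extends to all pure states with the same constant. An approximation realizes $F$ with margin $1/(8\Lambda)$. □

**Corollary 8.4 (Capacity at unlimited width)** *Let $m_L$ be the largest number of pure $L$-qubit states for which every labelling is realized with margin $1/4$ by a degree-one network of depth at most $L$. Then $\log\log m_L=\Theta(\sqrt L)$.*

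*Proof.* Theorem 4.6 shatters $2^n$ states with $n=2^{\Theta(\sqrt L)}$, and their encoding fits in $L$ qubits.

Conversely, suppose $2^n$ states are shattered, with $n$ large. If $n\ge L^{40}$, the dimension condition of Theorem 7.2 holds with $\varepsilon=1/2$, so $3^L>n^{c\log n}$. Otherwise $\log n\le40\log L$. In both cases $\log n=O(\sqrt L)$. □

For comparison, these scores lie in the tensor-power space $\mathcal V_{3^L}$ of Sum-Shik (2026). Its dimension gives only $\log\log m_L=O(L)$.

## 9 Discussion and outlook

Theorem 8.1 fixes the exponent of the degree threshold. It leaves open the window $d=n^{1/2\pm o(1)}$ and the constant in the quasi-polynomial exponent. The matching upper bounds are proved for the index encoding, and we do not prove one for Corollary 8.3.

The constructions use exponentially many addresses, and a generic terminal observable $O_F$ has exponential description length. They establish oracle and reflection counts, and make no claim about efficient training.

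## 10 Conclusion

Chebyshev composition exchanges degree for depth with polynomial overhead for one unit. For a coherent bank acting on the index encoding, limiting degrees to $n^{1/2-\varepsilon}$ raises the worst-case cost from $O(n)$ to $n^{\Theta(\log n)}$, whatever the width and depth. Degree $n^{1/2+\varepsilon}$ restores polynomial cost.
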